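# Anchored Labeling: Nearly Logarithmic Bounds for Cliques of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious labeling charges each clique of a random field for the diversity of the labels it uses. Its published multiplicative bounds grow at least linearly with the smaller of the clique size and the number of labels. We ask what can be guaranteed when both quantities are large. For the diameter diversity of an arbitrary metric, we obtain the bound $O(\log N(\log\log N)^2)$ in polynomial time, where $N$ is the number of variables. For the $P^n$ Potts model we obtain $O(\log N)$. As functions of $N$, the earlier bounds for both problems are linear or worse. The algorithm has three steps. First, it approximates the clique structure by a mixture of *anchor systems*. Second, for each component it solves and rounds a flow problem in which a clique distinguishes only the labels of its anchors. Third, it keeps the labeling of lowest energy. We also give examples showing that neither $\alpha$-expansion nor the standard linear relaxation provides such a bound, and that it cannot extend to all diversities.

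## 1. Introduction

A labeling problem asks for one label per variable so as to minimize an energy. Unary potentials express the preferences of individual variables, and clique potentials express how groups of variables should agree. Exact minimization is usually NP-hard, so algorithms are compared through their multiplicative bounds.

In metric labeling, every clique is a pair and pays the distance between its two labels. Dokania and Kumar [7] extended this to cliques of any size under the name *parsimonious labeling*. Their main model, used in all of their experiments, charges a clique the diameter of its set of labels. For this model they state the bound $O(\min(\mathcal M,|\mathcal L|)\log|\mathcal L|)$, where $\mathcal M$ is the largest clique size and $\mathcal L$ is the label set. The model is meant for large cliques and many labels, which is where this bound is weakest.

The pairwise problem has a second guarantee, $O(\log N)$, which depends only on the number of variables [2]. Does a guarantee of this kind survive when the cliques are arbitrarily large? We show that it does, up to a factor $O((\log\log N)^2)$. The result holds for every metric, every family of weighted cliques and arbitrary unary potentials, and it loses nothing on the unary part of the energy. For the $P^n$ Potts model the extra factor is not needed.

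Our method builds a mixture of hierarchies over the variables. Each hierarchy gives every variable a list of $O(\log N)$ other variables, its anchors, and the members of a clique share an initial part of their lists. We describe the label of a variable by a path that records which anchors have nearby labels. A clique pays for disagreements involving its shared anchors and treats all other choices collectively. The number of labels in the clique therefore never enters the bound. Optimizing over fractional paths is a linear program, which can be rounded without loss.

## 2. Related Work

Kohli et al. [13] introduced the $P^n$ Potts model and minimized it by $\alpha$-expansion. The bound for that algorithm is proportional to $\min(\mathcal M,|\mathcal L|)$ [10]. The same factor appears in the bounds of [7]. Pansari and Kumar [16] designed range expansions for a family that includes the diameter of the truncated linear metric. Their bound also grows with the clique size.

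In approximation algorithms, the $P^n$ Potts model is known as hypergraph labeling. Chekuri and Ene [5] obtained an $O(\log N)$ approximation for labeling with a symmetric submodular cut function. That result covers a clique which, when cut, pays once for every label it uses. It does not cover a clique which pays only once. For general submodular cut functions, Ene and Vondrák [8] obtained $O(|\mathcal L|\log N)$. Mirzakhani and Vondrák [15] showed that $|\mathcal L|-1$ is the optimal ratio for hypergraph labeling with lists, assuming the Unique Games Conjecture. Their hardness result fixes $|\mathcal L|$ and lets $N$ grow, so it is compatible with our bounds.

For metric labeling, the rounding of Kleinberg and Tardos [12] and the trees of Fakcharoenphol et al. [9] give $O(\log|\mathcal L|)$. The closest precedent for our result is the $O(\log N)$ bound of Archer et al. [2], which also uses trees over the variables. Replacing each clique by a star of pairs extends these results to our problem at the cost of a factor $\mathcal M-1$. Chuzhoy and Naor [6] ruled out the ratio $(\log N)^{1/2-\varepsilon}$ for metric labeling unless NP has quasi-polynomial algorithms. Under that assumption, some power of $\log N$ is unavoidable for diameter diversities.

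Several of our tools are borrowed. Lemma 1 combines the clustering of [9], heavy paths [18] and Räcke's method of mixing trees [17] (see also [1]). Lemma 2 applies the sampling rule of [12] at every node of a network. Truncated exponential radii are due to Bartal [3], and our count of the clusters that meet a small ball resembles that of Miller et al. [14]. The new ingredients are the anchored linear program and the encodings of labelings that bound its value.

## 3. Preliminaries

**The labeling problem.** Let $\mathcal V=\{1,\dots,N\}$ index the variables, let $d$ be a metric on a finite label set $\mathcal L$, and let $\mathcal C$ be a family of subsets of $\mathcal V$, called cliques. For a labeling $\mathbf x\in\mathcal L^N$, the diameter diversity [4] of a clique is
$$\delta_c(\mathbf x)=\max_{i,i'\in c}d(x_i,x_{i'}).$$
The energy is
$$E(\mathbf x)=\Theta(\mathbf x)+\sum_{c\in\mathcal C}w_c\,\delta_c(\mathbf x),\qquad \Theta(\mathbf x)=\sum_{i\in\mathcal V}\theta_i(x_i). \tag{1}$$
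All data are rational and listed explicitly. The weights $w_c$ are non-negative, and the unary potentials may have any sign.

We discard cliques of weight zero or size one and treat connected components separately. We may thus assume that $w_c>0$, that $|c|\ge2$, that the cliques connect $\mathcal V$, and that $N,|\mathcal L|\ge2$. We fix a member $i_c$ of each clique and put
$$h=1+\lfloor\log_2N\rfloor,\qquad \ell=\lceil\log_2h\rceil .$$

**$P^n$ Potts model.** Here a clique pays $\gamma_c^a$ if all its variables take the label $a$, and $\gamma_c^{\max}$ otherwise, where $0\le\gamma_c^a\le\gamma_c^{\max}$. When all $\gamma_c^a$ vanish, this is (1) for the uniform metric.

**Multiplicative bound.** A randomized algorithm with output $\hat{\mathbf x}$ has multiplicative bound $B$ if, for every labeling $\mathbf x$,
$$\mathbb E\,E(\hat{\mathbf x})\le\Theta(\mathbf x)+B\,\big(E(\mathbf x)-\Theta(\mathbf x)\big).$$
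For non-negative unary potentials and $B\ge1$, this implies approximation ratio $B$.

## 4. Anchored Labeling

Suppose that each variable has a distribution $p_i$ over the labels. The rounding of [12] splits a clique with probability at most $\sum_a(\max_{i\in c}p_i(a)-\min_{i\in c}p_i(a))$. For an integral labeling that splits the clique, this expression counts all the labels in the clique. Anchors will reduce the count to $O(\log N)$.

**Definition 1.** An *anchor system* gives each variable $i$ a sequence of variables $z_1(i),\dots,z_h(i)$ with $z_h(i)=i$. It also gives each clique a depth $m_c\in\{1,\dots,h\}$ such that, for each $t\le m_c$, the variable $z_t(i)$ is the same for all $i\in c$. We denote this shared anchor by $z_t(c)$, and the last one by $z_c=z_{m_c}(c)$.

Since $|c|\ge2$, we have $m_c<h$. The price of using anchors will be the distance
$$D_c(\mathbf x)=d(x_{i_c},x_{z_c}),$$
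which can be positive even when the clique uses only one label. The next lemma controls this price for all labelings at once.

**Lemma 1.** *From the cliques and their weights alone, one can compute in expected polynomial time a probability distribution over polynomially many anchor systems $Z$ such that every labeling $\mathbf x$ satisfies*
$$\mathbb E_Z\sum_cw_cD_c(\mathbf x)\le48h\sum_cw_c\,\delta_c(\mathbf x).$$

*Proof.* See Appendix A.1.

**Definition 2.** A *label network* is a finite directed acyclic graph with a designated source and the following data.

- Every sink carries a label.
- Every node has a *depth* in $\{1,\dots,h\}$, and the source has depth 1.
- Every non-sink $u$ has a *spread* $\Delta(u)$, which is at least the diameter of the set of labels on sinks reachable from $u$.

**The anchored linear program.** Fix an anchor system and a label network. Each variable $i$ sends a unit flow $f_i$ from the source to the sinks. Let $\Theta(f)$ be the total cost when $i$ pays $\theta_i(a)$ per unit of flow ending at a sink with label $a$.

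Call a node *shallow* for $c$ if its depth is at most $m_c$. Define
$$\Psi_c(f)=\sum_{\substack{e=(u,v)\\ u\text{ shallow}}}\Delta(u)\Big(\max_{i\in c}f_i(e)-\mathbf 1[v\text{ shallow}]\min_{i\in c}f_i(e)\Big).$$
The anchored program is
$$\min_f\ \Theta(f)+\sum_cw_c\Psi_c(f). \tag{2}$$
Introducing a variable for each maximum and minimum makes (2) a linear program.

When every $f_i$ is a single path, $\Psi_c$ has a simple description. Consider the edges that leave a shallow node and are used by some member of $c$. Call such an edge *charged* unless all members use it and it ends at a shallow node. Then $\Psi_c(f)$ is the sum of $\Delta(u)$ over the charged edges $(u,v)$.

**Lemma 2.** *Given unit flows $f$, one can sample in expected polynomial time a labeling $\hat{\mathbf x}$ with $\mathbb E\,\Theta(\hat{\mathbf x})=\Theta(f)$ and $\mathbb E\,\delta_c(\hat{\mathbf x})\le\Psi_c(f)$ for every clique $c$.*

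*Proof.* See Appendix A.2.

## 5. The Anchored Rounding Algorithm

Both of our bounds come from the following algorithm. Only the label network changes.

> **Algorithm 1: Anchored rounding.**
>
> **Input:** an energy of the form (1) and a label network.
>
> 1. Compute the mixture of anchor systems in Lemma 1.
> 2. For each system, solve (2) and round the solution by Lemma 2.
> 3. Return the rounded labeling with the lowest energy.

To analyze a network, it suffices to encode an arbitrary labeling by cheap flows.

**Lemma 3.** *Let $\alpha,\alpha'\ge0$. Suppose that, for every anchor system and labeling $\mathbf x$, there are random unit flows $f$ with $\Theta(f)=\Theta(\mathbf x)$ and*
$$\mathbb E\,\Psi_c(f)\le\alpha D_c(\mathbf x)+\alpha'\delta_c(\mathbf x)\quad\text{for all }c. \tag{3}$$
*Then Algorithm 1 has multiplicative bound $48h\alpha+\alpha'$.*

*Proof.* For each anchor system, the optimum of (2) is at most $\Theta(\mathbf x)+\sum_cw_c(\alpha D_c(\mathbf x)+\alpha'\delta_c(\mathbf x))$. By Lemma 2, so is the expected energy of its rounded labeling. The lowest of the rounded energies is at most their average under the mixture. Now apply Lemma 1. ∎

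### 5.1 Anchored Rounding for the $P^n$ Potts Model

**The network.** Take a chain $u_1\to\dots\to u_h$ with source $u_1$. For each $t$ and each label $a$, add an edge from $u_t$ to a sink $(t,a)$ with label $a$. Both $u_t$ and $(t,a)$ have depth $t$, and all spreads equal 1.

To encode a labeling, each variable leaves the chain at the first anchor whose label equals its own. At a shared anchor, the members of a clique then have only two options, however many labels they use.

For a general $P^n$ Potts model, we first add $\gamma_c^a$ to $\theta_{i_c}(a)$ for every $c$ and $a$. We then run Algorithm 1 with the uniform metric and $w_c=\gamma_c^{\max}$.

**Multiplicative bound.**

**Theorem 1.** *For the $P^n$ Potts model, this algorithm runs in expected polynomial time and has multiplicative bound $50h+1=O(\log N)$, for all clique sizes and any number of labels.*

*Proof.* See Appendix A.3.

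### 5.2 Anchored Rounding for Diameter Diversities

For a general metric, a path approaches its final label through a sequence of shrinking balls. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive distances. Put
$$\sigma=6\ell,\qquad R_j=\sigma^j\,d_{\min}/4,$$
and let $J\ge1$ be the least integer with $R_J\ge d_{\max}$.

**The network.** There is a *principal node* $(j,t,a)$ of depth $t$ for every scale $0\le j\le J$, every $1\le t\le h$ and every label $a$. Informally, it says that anchor number $t$ has label $a$, and that the final label is within $O(R_j)$ of $a$. These nodes are connected as follows.

- The source has spread $d_{\max}$ and an edge to each $(J,1,a)$.
- For $j\ge1$, the node $(j,t,a)$ is the root of its own binary tree of height at most $\ell$, with edges directed away from the root. The leaves are numbered $t,\dots,h$ from left to right. The depth of a tree node is the smallest leaf number in its subtree, and its spread is $10R_j$.
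- Leaf $t'$ of this tree has an edge to $(j-1,t',a')$ whenever $d(a,a')\le4R_j$.
- The node $(0,t,a)$ is a sink with label $a$.

Every label reachable from the tree of $(j,t,a)$ lies within $4(R_j+R_{j-1}+\cdots)<5R_j$ of $a$, so the spreads are valid. The network has $O(Jh^2|\mathcal L|^2)$ edges, which is polynomial in the input length.

The binary trees serve two purposes. Any single anchor is reached in at most $\ell$ steps. Also, the paths to all anchors beyond $m_c$ together visit at most $\ell$ shallow nodes of a tree.

**Multiplicative bound.**

**Theorem 2.** *For the diameter diversity of any metric, Algorithm 1 with this network runs in expected polynomial time and has multiplicative bound*
$$7440\,h\,\ell^2=O\big(\log N\,(\log\log N)^2\big).$$

*Proof.* See Appendix A.4.

The bound does not depend on the size or number of the cliques, the number of labels, or the range of the distances and weights. In particular, it applies to the hierarchical $P^n$ Potts model of [7] for every value of the separation parameter $r$.

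## 6. Limiting Examples

**Expansion moves.** Take labels $0,\dots,N$ with the uniform metric, and one clique $\mathcal V$ of weight 1. Let $\theta_i(i)=0$, $\theta_i(0)=1/2$, and $\theta_i(a)=1$ otherwise. The constant labeling 0 has energy $N/2$. An expansion that splits the clique saves at most $1/2$ and pays 1. One that changes every variable gives energy $N-1$. Thus $\alpha$-expansion can stop at energy $N/2$, although the labeling $x_i=i$ has energy 1.

**The standard relaxation.** This relaxation chooses a distribution over labels for each variable, and a distribution over joint labelings for each clique, with matching marginals. It minimizes the sum of the expected potentials. For pairs, its integrality gap is $O(\log N)$ [2]. For large cliques, no rounding of it can prove Theorem 1.

**Proposition 1.** *For infinitely many $N$, there is a $P^n$ Potts instance with non-negative potentials and at most $N$ labels and cliques on which the standard relaxation has integrality gap at least $\frac12(N-1)^{1/17}$.*

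*Proof.* See Appendix A.5.

Chekuri and Ene [5] announce an $\Omega(N)$ gap for their relaxation of a hypergraph labeling problem, so we claim no priority for the existence of a polynomial gap. Our example does not use their statement.

**General diversities.** Parsimonious labeling also allows any diversity $\delta$ in place of the diameter. This means a non-negative set function that vanishes exactly on sets of size at most one and satisfies $\delta(A\cup C)\le\delta(A\cup B)+\delta(B\cup C)$ for $B\ne\emptyset$. Jozefiak and Shepherd [11] used subadditive functions to construct diversities that are hard to embed. Combining that idea with the hidden-set method of [19] shows that Theorem 2 cannot hold in this generality.

**Proposition 2.** *Fix an integer $s\ge2$. A randomized algorithm that accesses a diversity through fewer than $N^{s-1}$ value queries has multiplicative bound at least $(N-1)/s$, even with one clique and $2N^3$ labels.*

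*Proof.* See Appendix A.6.

## 7. Discussion

Measured against the number of variables, diameter potentials on arbitrary cliques admit nearly the same guarantee as pairwise metric potentials. The improvement over earlier bounds is asymptotic, and it applies when both $\mathcal M$ and $|\mathcal L|$ exceed a polylogarithm of $N$. The constants are large, and we report no experiments.

Three questions remain. The first is whether the two factors of $\log\log N$ can be removed. One comes from the binary trees and the other from the ratio between scales. The second is whether $\log N$ is optimal for the $P^n$ Potts model, for which we prove no matching hardness result. The third is whether graph cuts can replace the linear program (2).

## Appendix A. Proofs

### A.1 The Mixture of Anchor Systems: Proof of Lemma 1

**Step 1: one system for given lengths.** Suppose that each clique has a length $y_c>0$. Join every two members of $c$ by an edge of length $y_c$, tagged with $c$. Let $\rho$ be the shortest-path metric on $\mathcal V$. We construct an anchor system with
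$$\sum_cw_c\,\rho(i_c,z_c)\le16h\sum_cw_cy_c. \tag{4}$$

Choose a uniformly random order of $\mathcal V$ and an independent uniform $\beta\in[1,2)$. For each integer $j$, the *level-$j$ center* of $i$ is the first variable in the order within distance $\beta2^j$ of $i$. Two variables belong to the same level-$j$ cluster if their centers agree at all levels at least $j$. The clusters form a tree with root $\mathcal V$ and singleton leaves. Only polynomially many levels are needed.

A leaf is represented by its only variable. Every other cluster inherits the representative of one of its largest children. On the path from the root to $\{i\}$, the representative changes only when the cluster size falls by at least half. Hence at most $h$ representatives occur. List them in order and pad the list with copies of $i$ to obtain $z_1(i),\dots,z_h(i)$.

For a clique $c$, let $j_c$ be the largest level at which it is not contained in one cluster. Let $m_c$ be the number of representatives on the path from the root to the level-$(j_c+1)$ cluster containing $c$. This defines an anchor system. Both $i_c$ and $z_c$ lie in that cluster, so
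$$\rho(i_c,z_c)\le2\beta\,2^{j_c+1}\le8\cdot2^{j_c}.$$

Sort the variables as $v_1,\dots,v_N$ by increasing distance $\rho_s=\min_{i\in c}\rho(v_s,i)$. Let $v_s$ be the first variable in the random order whose ball of radius $\beta2^{j_c}$ meets $c$. Then $v_s$ precedes $v_1,\dots,v_{s-1}$. Its ball does not contain $c$, since the level-$j_c$ centers of the members are not all equal. Therefore $\beta2^{j_c}\in[\rho_s,\rho_s+y_c)$. A union bound gives
$$\mathbb E\,2^{j_c}\le\sum_{s=1}^N\frac1s\sum_{j\in\mathbb Z}2^j\Pr\big[\beta2^j\in[\rho_s,\rho_s+y_c)\big]=\sum_{s=1}^N\frac{y_c}s\le h\,y_c .$$
By Markov's inequality, (4) holds with probability at least $1/2$. We resample until it holds.

**Step 2: mixing the systems.** Put $\kappa=16h$ and $T=\lceil\log_2(2|\mathcal C|)\rceil$. Start with $W_b=1$ for every clique $b$.

In each round, apply Step 1 with $y_b=W_b/w_b$. For every $c$, fix a shortest path from $i_c$ to $z_c$, and let $n_{c,b}$ be the number of its edges tagged with $b$. Define
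$$\operatorname{load}(b)=\frac1{w_b}\sum_cw_c\,n_{c,b}.$$
Then (4) reads
$$\sum_bW_b\operatorname{load}(b)\le\kappa\sum_bW_b. \tag{5}$$
For every labeling, the triangle inequality along the paths gives
$$\sum_cw_cD_c(\mathbf x)\le\sum_b\operatorname{load}(b)\,w_b\,\delta_b(\mathbf x). \tag{6}$$

Give the current system the largest weight $\eta$ for which $\eta\operatorname{load}(b)\le1$ for all $b$ and the total weight so far is at most $T/\kappa$. Multiply each $W_b$ by $1+\eta\operatorname{load}(b)$. Stop when the total weight equals $T/\kappa$.

Let $L_b$ be the sum of $\eta\operatorname{load}(b)$ over the rounds so far. By (5), a round multiplies $\sum_bW_b$ by at most $e^{\eta\kappa}$. Since $1+u\ge2^u$ on $[0,1]$, we always have
$$2^{L_b}\le W_b\le|\mathcal C|\,e^T,$$
and hence $L_b\le3T$.

Every round except the last raises some $L_b$ by 1, so there are at most $3T|\mathcal C|+1$ rounds. Each $W_b$ is a product of polynomially many rationals of polynomial length. After the weights are normalized, the average load of every clique is at most $3\kappa=48h$. Averaging (6) proves the lemma. ∎

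### A.2 Rounding the Flows: Proof of Lemma 2

Write $f_i(u)$ for the flow of $i$ leaving $u$. Independently at each non-sink $u$, draw a sequence of independent pairs $(e,\tau)$. Here $e$ is a uniform outgoing edge and $\tau$ is uniform in $(0,1]$. Variable $i$ *accepts* a pair if $\tau\le f_i(e)$.

If $f_i(u)>0$, variable $i$ selects the edge of the first pair it accepts. It thus selects $e$ with probability $f_i(e)/f_i(u)$. We can skip irrelevant pairs by sampling directly from those accepted by some undecided variable, so at most $N$ draws per node are needed.

Each variable follows its selected edges from the source and takes the label of the sink it reaches. By induction in topological order, $i$ traverses $e$ with probability $f_i(e)$. Hence $\mathbb E\,\Theta(\hat{\mathbf x})=\Theta(f)$.

Say that $c$ *breaks* at a shallow non-sink $u$ if all its members visit $u$, but they do not all leave along one edge to a shallow node. The source is shallow. So if $c$ never breaks, its members reach the same sink. If it breaks at $u$, then $\delta_c(\hat{\mathbf x})\le\Delta(u)$.

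For a shallow non-sink $u$, put
$$A=\sum_{e=(u,v)}\max_{i\in c}f_i(e),\qquad A'=\sum_{\substack{e=(u,v)\\v\text{ shallow}}}\min_{i\in c}f_i(e).$$
All members visit $u$ with probability at most $f_{i_c}(u)\le A$, and this event is independent of the draws at $u$. If $A=0$, the clique almost surely does not break at $u$.

Otherwise, consider the first pair at $u$ that some member of $c$ accepts. With probability $A'/A$, all members accept it and its edge ends at a shallow node. Therefore $c$ breaks at $u$ with probability at most $A(1-A'/A)=A-A'$. Multiplying by $\Delta(u)$ and summing over $u$ gives $\mathbb E\,\delta_c(\hat{\mathbf x})\le\Psi_c(f)$. ∎

### A.3 The Bound for the $P^n$ Potts Model: Proof of Theorem 1

First consider (1) with the uniform metric. Fix an anchor system and a labeling $\mathbf x$. Route $i$ along the chain to the first $t$ with $x_{z_t(i)}=x_i$, and then to the sink $(t,x_i)$. Such a $t$ exists because $z_h(i)=i$. These paths satisfy $\Theta(f)=\Theta(\mathbf x)$.

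For $t\le m_c$, the members of $c$ can use only two edges out of $u_t$, namely those to $u_{t+1}$ and to $(t,x_{z_t(c)})$. Thus $\Psi_c(f)\le2h$.

If $\delta_c(\mathbf x)=0$, all members make the same choice at every shallow node. The only edge that can then be charged is $u_{m_c}\to u_{m_c+1}$, and it is used only if $x_{i_c}\ne x_{z_c}$. In all cases,
$$\Psi_c(f)\le D_c(\mathbf x)+2h\,\delta_c(\mathbf x).$$
Lemma 3 gives the bound $50h$.

For a general $P^n$ Potts potential $\theta_c$, the algorithm uses $\gamma_c^{x_{i_c}}+\gamma_c^{\max}\delta_c(\mathbf x)$ in its place. This is at least $\theta_c(\mathbf x_c)$ for every labeling. The expected original energy of the output is therefore at most
$$\Theta(\mathbf x)+\sum_c\Big(\gamma_c^{x_{i_c}}+50h\,\gamma_c^{\max}\delta_c(\mathbf x)\Big)\le\Theta(\mathbf x)+(50h+1)\sum_c\theta_c(\mathbf x_c).\qquad∎$$

### A.4 The Bound for Diameter Diversities: Proof of Theorem 2

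Fix an anchor system and a labeling $\mathbf x$. We construct random paths that satisfy (3).

**Step 1: the encoding.** For $0\le j\le J$ and $1\le t\le h$, let
$$r_{j,t}=R_j(\beta_j+\xi_{j,t}).$$
Here $\beta_j$ is uniform in $[1,2]$, and $\xi_{j,t}$ is the minimum of 1 and an exponential random variable of rate $\ell$. All the $\beta_j$ and $\xi_{j,t}$ are independent. Thus $r_{j,t}$ lies in $[R_j,3R_j]$ and has density at most $1/R_j$. These intervals are disjoint for different $j$, since $\sigma\ge6$.

Define
$$\tau_j(i)=\min\{t:\ d(x_i,x_{z_t(i)})\le r_{j,t}\},$$
which exists because $z_h(i)=i$. Let $b_j(i)$ be the label that $\mathbf x$ gives to anchor number $\tau_j(i)$ of $i$. Then:

- $\tau_J(i)=1$, because $R_J\ge d_{\max}$.
- $\tau_{j-1}(i)\ge\tau_j(i)$, because $r_{j-1,t}<r_{j,t}$ for every $t$.
- $d(b_j(i),b_{j-1}(i))\le3R_j+3R_{j-1}\le4R_j$.
- $b_0(i)=x_i$, because $3R_0<d_{\min}$.

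The principal nodes $(j,\tau_j(i),b_j(i))$, for $j=J,\dots,0$, therefore determine a path from the source to a sink with label $x_i$. Let $f_i$ be this path, so that $\Theta(f)=\Theta(\mathbf x)$. We call its part between scales $j$ and $j-1$ *stage $j$*.

**Step 2: the charged edges.** Fix a clique $c$ and abbreviate
$$m=m_c,\qquad \delta=\delta_c(\mathbf x),\qquad Y=\{x_i:i\in c\}.$$
For $t\le m$, let $a_t=x_{z_t(c)}$, and let $\mathcal B_{j,t}\subseteq\mathcal L$ be the closed ball of radius $r_{j,t}$ around $a_t$.

For a label $y$, let $\phi_j(y)$ be the least $t\le m$ with $y\in\mathcal B_{j,t}$, or $\infty$ if there is none. For $i\in c$, the value $\phi_j(x_i)$ equals $\tau_j(i)$ if $\tau_j(i)\le m$, and equals $\infty$ otherwise. Put
$$P_j=\{(\phi_j(y),\phi_{j-1}(y)):y\in Y\}.$$

All members of $c$ leave the source for the shallow node $(J,1,a_1)$, so that edge is not charged. In stage $j$, group the members by their pair in $P_j$. There are three kinds of group.

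1. If the pair is $(t,t')$ with both entries finite, the group follows one path from $(j,t,a_t)$ to $(j-1,t',a_{t'})$. This path has at most $\ell+1\le2\ell$ edges, and all its nodes are shallow.
2. If the pair is $(t,\infty)$ with $t$ finite, the group starts at $(j,t,a_t)$ and moves to leaves numbered above $m$. Every shallow node it visits is a common ancestor of leaves $m$ and $m+1$. There are at most $\ell$ such nodes, with at most $2\ell$ outgoing edges in total.
3. If the pair is $(\infty,\infty)$, the group visits no shallow node in this stage.

So stage $j$ has at most $2\ell|P_j|$ charged edges, each costing $10R_j$. When $|P_j|\ge2$, we use $|P_j|\le2(|P_j|-1)$.

When $|P_j|=1$, no edge is charged unless the single group is of the second kind. By the monotonicity of $\tau_j(i_c)$, this happens for at most one $j$. For that $j$ we have $x_{i_c}\notin\mathcal B_{j-1,m}$, and hence $R_j=\sigma R_{j-1}\le\sigma D_c(\mathbf x)$. Altogether,
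$$\Psi_c(f)\le20\ell\Big(\sigma D_c(\mathbf x)+2\sum_{j=1}^JR_j\big(|P_j|-1\big)\Big). \tag{7}$$

**Step 3: balls that split the clique.** Let $S_j$ be the set of $t\le m$ for which $\mathcal B_{j,t}$ contains some but not all of $Y$. This happens exactly when $r_{j,t}$ lies in
$$I_t=\Big[\min_{y\in Y}d(y,a_t),\ \max_{y\in Y}d(y,a_t)\Big),$$
an interval of length at most $\delta$. The density bound gives $R_j\Pr[t\in S_j]\le|I_t\cap[R_j,3R_j]|$. Summing over the disjoint ranges and then over $t$, we obtain
$$\sum_{j=0}^JR_j\,\mathbb E|S_j|\le h\delta. \tag{8}$$

On $Y$, the function $\phi_j$ takes at most one value outside $S_j$. Indeed, such a value must be the least $t\le m$ with $Y\subseteq\mathcal B_{j,t}$, or $\infty$ if there is no such $t$.

**Step 4: the values of $\phi_j$ on a small ball.** For $j\ge1$ and $t'\le m$, consider the fixed set
$$U=\{y\in\mathcal L:d(y,a_{t'})\le3R_{j-1}\}.$$
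Let $K_{j,t'}$ be the number of values that $\phi_j$ takes on $U$. These values are finite, since $U\subseteq\mathcal B_{j,t'}$. We claim that
$$\mathbb E\,K_{j,t'}\le6. \tag{9}$$

Condition on $\beta_j$, which makes the balls at scale $j$ independent. Let $p_t$ be the probability that $\mathcal B_{j,t}$ meets $U$, and $q_t$ the probability that it contains $U$. The diameter of $U$ is at most $6R_{j-1}=R_j/\ell$. With $u=d(a_t,U)/R_j-\beta_j$, it follows that
$$p_t=\Pr[\xi_{j,t}\ge u],\qquad q_t\ge\Pr[\xi_{j,t}\ge u+1/\ell].$$
An untruncated exponential variable $\xi'$ of rate $\ell$ satisfies $\Pr[\xi'\ge u]\le e\Pr[\xi'\ge u+1/\ell]$ for every real $u$. Truncation can only lower $\xi'$, and does so with probability $e^{-\ell}\le1/h$. Hence $p_t\le e\,(q_t+1/h)$.

The value $t$ occurs on $U$ only if $\mathcal B_{j,t}$ meets $U$ and no earlier ball contains $U$. Therefore
$$\mathbb E[K_{j,t'}\mid\beta_j]\le\sum_{t\le m}p_t\prod_{s<t}(1-q_s)\le e\sum_{t\le m}q_t\prod_{s<t}(1-q_s)+e\le2e,$$
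which proves (9).

**Step 5: counting the pairs.** A label $y$ with $\phi_{j-1}(y)=t'\le m$ lies in the set $U$ of Step 4. So at most $K_{j,t'}$ pairs in $P_j$ have second entry $t'$.

By Step 3, the pairs whose second entry lies outside $S_{j-1}$ all have the same second entry, and there are at most $1+|S_j|$ possible first entries. Hence
$$|P_j|-1\le|S_j|+\sum_{t'\in S_{j-1}}K_{j,t'}.$$
The set $S_{j-1}$ depends only on the radii at scale $j-1$, while $K_{j,t'}$ depends only on those at scale $j$. By independence, (8) and (9),
$$\mathbb E\sum_{j=1}^JR_j\big(|P_j|-1\big)\le h\delta+6\sigma h\delta\le7\sigma h\delta.$$
Substituting into (7) and using $\sigma=6\ell$ gives
$$\mathbb E\,\Psi_c(f)\le120\,\ell^2\big(D_c(\mathbf x)+14h\,\delta_c(\mathbf x)\big).$$
Lemma 3 now yields the bound $120\,\ell^2(48+14)h=7440\,h\,\ell^2$. ∎

### A.5 The Gap of the Standard Relaxation: Proof of Proposition 1

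**The instance.** Let $q=2^s$ and $n=8s$ for an integer $s\ge1$. Choose words $g_1,\dots,g_q\in\{0,1\}^n$ at pairwise Hamming distance at least $2s$. A greedy choice succeeds, because a Hamming ball of radius $n/4$ has at most $2^{6.5s}$ points.

For a binary matrix $X$ with $n$ rows and columns $0,1$, and a word $g$, put $X[g]=(X_{r,g(r)})_{r\le n}$. If $\bar g$ is the complement of $g$, then $X\mapsto(X[g],X[\bar g])$ is a bijection onto pairs of words.

The labels are the elements of $\Omega=\{1,\dots,q\}\times\{0,1\}^n$ and one extra label $*$. Put
$$Q_X=\{(l,X[g_l]):1\le l\le q\},\qquad F_{X,j}=Q_X\setminus\{(j,X[g_j])\}.$$
There is a variable $o$, for which $*$ is forbidden. For every $X$ and $j$ there is a variable $(X,j)$, for which the labels in $F_{X,j}$ are forbidden. Forbidden labels cost $2^n$ and all others cost zero. Thus $N=1+q^{17}$.

The cliques are
$$c_X=\{(X,j):1\le j\le q\},\qquad c_{j,v}=\{o\}\cup\{(X,j):X[\bar g_j]=v\},$$
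for all $X$, all $j$ and all $v\in\{0,1\}^n$. Each pays 1 if it is split and 0 otherwise. There are $q^9+1$ labels and $q^{16}+q^9$ cliques.

**Integral solutions.** Suppose that no forbidden label is used, and let $x_o=(j,u)$. For each word $v$, take the matrix $X$ with $X[g_j]=u$ and $X[\bar g_j]=v$. If neither $c_{j,v}$ nor $c_X$ were split, every variable $(X,l)$ would have the label $(j,u)$. That label is forbidden for $l\ne j$. Different words $v$ give disjoint pairs of cliques, so every labeling has energy at least $2^n$.

**A fractional solution.** Draw $\omega$ uniformly from $\Omega$. Give it to $o$ and to every $(X,j)$ with $\omega\notin F_{X,j}$, and give $*$ to the remaining variables. Use this experiment to define the distributions of all variables and of the cliques $c_{j,v}$.

The clique $c_{j,v}$ is split only if $\omega=(l,u)$ with $l\ne j$, where $u$ agrees with $v$ in all positions in which $g_l$ and $g_j$ differ. This has probability at most $2^{-2s}=q^{-2}$.

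For $c_X$, use a different joint distribution with the same marginals.

- Each label of $\Omega\setminus Q_X$ is given to the whole clique with probability $1/|\Omega|$.
- The label $*$ is given to the whole clique with probability $(q-1)/|\Omega|$.
- With the remaining probability $1/|\Omega|$, each $(X,j)$ receives $(j,X[g_j])$.

The total cost is at most $q2^n\cdot q^{-2}+2^{2n}/|\Omega|=2^{n+1}/q$. The gap is therefore at least $q/2$. ∎

### A.6 General Diversities: Proof of Proposition 2

Let $q=2N^2$ and $\mathcal L=\{1,\dots,N\}\times\{1,\dots,q\}$. Variable $i$ pays zero for the labels in row $i$ and $N$ for all others. The only clique is $\mathcal V$, with weight 1. Form a set $S$ by choosing one label from each row, uniformly and independently. For $|A|\ge2$, define
$$\delta_0(A)=\min(N,|A|),\qquad\delta_S(A)=\min\big(N,\ |A\setminus S|+\min(|A\cap S|,s)\big),$$
and let both functions vanish on smaller sets.

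Both formulas are monotone and subadditive. This proves the triangle inequality when $A\cup B$ and $B\cup C$ have at least two elements. If $A\cup B$ is a singleton, then $A\subseteq B$ and monotonicity suffices. The case of $B\cup C$ is symmetric. So both functions are diversities.

They can differ on $A$ only if $|A|<2N$ and $|A\cap S|>s$. For a fixed $A$, this has probability at most $(2N/q)^s=N^{-s}$.

Fix the random bits of the algorithm and run it on $\delta_0$. Its queries and the label set of its output form at most $N^{s-1}$ fixed sets. With probability at least $1-1/N$, the function $\delta_S$ agrees with $\delta_0$ on all of them. The algorithm then returns the same labeling on $\delta_S$. That labeling either pays a unary cost of $N$ or uses $N$ distinct labels, so its energy is at least $N$.

Averaging shows that, for some $S$, the expected energy of the output is at least $N-1$. The labeling given by $S$ has unary cost zero and clique cost at most $s$. ∎
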